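# The Best Complexity Function for Online Label Ranking by Dual Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online dual ascent turns a convex complexity function into three label ranking algorithms. When the conjugate of the function has a bounded Hessian, each algorithm makes $O(1/\gamma^2)$ mistakes on data with margin $\gamma$. In a fixed dimension other algorithms need only $O(\log(1/\gamma))$ mistakes, so we ask how much can be gained by choosing the complexity function freely. We show that in dimension at least three, for every norm and all small margins, the gain is at most an absolute constant. With $k$ labels, $k$ even, the best mistake bound of either single-constraint update is $\Theta(kV/\gamma^2)$, where $V$ is the best constant that the Hessian condition can certify. The same holds for the multiple-constraint update, except that our proof of the factor $k$ requires a fixed regular function. In the plane the conclusion fails: a suitable function gives $O(1/\gamma)$ mistakes with two labels.

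## 1 Introduction and Problem Setting

A label ranker receives an instance, orders a fixed set of labels, and is then told which labels were relevant. A mail program that suggests tags for incoming messages is a typical example. Shalev-Shwartz and Singer [13] derived three updates for this task from a single design choice, a convex complexity function $F$. They proved one mistake bound for all three, under a condition on the Hessian of the conjugate of $F$. Their experiments show that the choice of $F$ matters.

The updates themselves need no such condition. The function $F$ may be nearly flat in one place and sharply curved in another, and it may have fine structure tailored to the margin $\gamma$. There is also much room for improvement, since with $n$ features and $k$ labels a cutting-plane method makes only $O(kn\log(1/\gamma))$ mistakes (cf. [11]). We therefore ask: *how few mistakes can these updates make when $F$ is chosen as well as possible?*

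With two labels, the updates include quasi-additive algorithms [8], passive-aggressive algorithms [4] and Bregman's relaxation method [3]. The lower bounds we know for such methods fix the geometry [7, 9], or construct it together with the hard instance [5]. Lower bounds of order $1/\gamma^2$ for arbitrary learners need the dimension to grow with $1/\gamma$. Blanchard [2] proves bounds of nearly this order for learners with nearly linear memory, but these also need a growing dimension. For regret, a well-chosen regularizer is essentially optimal among all algorithms [15, 6]. We prove a lower bound on mistakes that holds for every complexity function, starts in dimension three, and has the right dependence on the norm. In particular, the universality known for regret has no counterpart for mistakes.

Our proofs borrow three tools. The potential in Sec. 2 is a variant of Pisier's martingale construction [12], used for online learning in [15]. Moving along a tangent in order to escape a convex set is the idea behind the games of Spencer [14] and of Kohn and Serfaty [10]. We also use Ball's plank theorem [1].

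We now fix the setting. The competitor takes its weight vectors from a compact convex set $U\subset\mathbb R^n$ with nonempty interior. Instances are measured by
$$\|x\|=\max_{v,v'\in U}\langle v-v',x\rangle ,$$
so the unit ball of the dual norm $\|\cdot\|_*$ is $U-U$. A sequence of examples $(x^t,Y^t)$, with $Y^t\subseteq[k]$, is *$\gamma$-separable* if $\|x^t\|\le1$ and some $\omega_1^\star,\dots,\omega_k^\star\in U$ satisfy $\langle\omega^\star_r-\omega^\star_s,x^t\rangle\ge\gamma$ for all $t$, $r\in Y^t$ and $s\notin Y^t$.

A *complexity function* is a closed convex function $F$, with domain containing $U$ and infimum zero, whose conjugate $G$ is finite and differentiable on $\mathbb R^n$. The learner holds vectors $\theta_1,\dots,\theta_k$, initially zero, and gives label $r$ the score $\rho_r=\langle\nabla G(\theta_r),x\rangle$. Let $(r',s')$ minimize $\rho_r-\rho_s$ over $r\in Y$, $s\notin Y$. As in [13], the trial is a mistake if $\rho_{r'}\le\rho_{s'}$. The learner then adds $\alpha_rx$ to each $\theta_r$. The vector $\alpha$ is nonnegative on $Y$, is nonpositive off $Y$, sums to zero, and satisfies $\sum_{r\in Y}\alpha_r\le C$. The dual objective increases by
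$$\Delta(\alpha)=\gamma\sum_{r\in Y}\alpha_r-\sum_{r=1}^k\big(G(\theta_r+\alpha_rx)-G(\theta_r)\big).$$

- Update I sets $\alpha_{r'}=-\alpha_{s'}=C$ on a mistake and changes nothing else.
- Update II maximizes $\Delta$ over vectors supported on $\{r',s'\}$.
- Update III maximizes $\Delta$ over all admissible vectors.

Let $M_j(F,C,\gamma)$ be the supremum of the number of mistakes of update $j$ over all runs on $\gamma$-separable sequences. Runs may use any of the minimizers and maximizers above. When $G$ is strictly convex, our lower bounds hold for every rule that selects among them. Put
$$M_j^\star(\gamma)=\inf_{F,\;C>0}M_j(F,C,\gamma).$$

Let $V$ be the infimum of $\sup_UF$ over complexity functions that satisfy the condition of [13, Lemma 1]: $G$ is twice differentiable and $\langle x,\nabla^2G(\theta)x\rangle\le1/2$ whenever $\|x\|\le1$. We have $V\ge1/4$, since $1-2\sup_UF\le G(x)+G(-x)\le1/2$ for a unit vector $x$. Taking $C=\gamma$ in [13] gives
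$$M_j^\star(\gamma)\le 2kV/\gamma^2\qquad(j=\mathrm{I},\mathrm{II},\mathrm{III}).\tag{1}$$
Our main result is a converse. Throughout, $k$ is even and $c$ denotes a positive absolute constant.

**Theorem 1** *Let $n\ge3$. There is $\gamma_0>0$, depending only on $U$, such that for all $\gamma\le\gamma_0$,*
$$M^\star_{\mathrm I}(\gamma)\ge \frac{c\,kV}{\gamma^2},\qquad M^\star_{\mathrm{II}}(\gamma)\ge \frac{c\,kV}{\gamma^2},\qquad M^\star_{\mathrm{III}}(\gamma)\ge \frac{c\,V}{\gamma^2}.$$
*If $G$ has a continuous positive definite Hessian, then also $M_{\mathrm{III}}(F,C,\gamma)\ge c\,kV/\gamma^2$ for all $C$ and all $\gamma$ below a threshold depending only on $U$ and $F$.*

We do not know whether an irregular or margin-dependent $F$ can remove the factor $k$ for update III.

## 2 Forcing Mistakes by Steering the Dual

A typical hard instance has two parts. A part of norm $O(\gamma)$ supplies the competitor's margin. A part of constant norm affects neither the competitor's margin nor the learner's. Since the first part is small, a fast learner must take long steps. We use the second part to convert long steps into a large displacement of the dual vector.

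We begin by reducing the problem to a single vector. Let
$$H(\theta)=G(\theta)+G(-\theta),\qquad w(\theta)=\nabla H(\theta).$$
The function $H$ is even, convex and continuously differentiable, with $H(0)=0$. A *play* fixes $u$ with $\|u\|_*\le1$, starts at $\theta=0$, and uses instances with $\|x\|\le1$ and $\langle u,x\rangle=\gamma$. A step is an *error* if $\langle w(\theta),x\rangle\le0$. There are two kinds of steps.

- A *fixed step* must be an error, and moves to $\theta+Cx$.
- An *exact step* requires $\langle w(\theta),x\rangle<\gamma$, and moves to $\theta+\tau x$ for the least $\tau>0$ with $\langle w(\theta+\tau x),x\rangle=\gamma$.

We use exact steps only when $\|u\|_*=1/2$, and then $\tau$ exists. Indeed, $\|x\|\ge2\gamma$, and $F$ is bounded on a copy of $U$ shrunk by the factor $3/4$ about an interior point, so
$$H(\theta)\ge\tfrac34\|\theta\|-\text{const}.\tag{2}$$
Replacing $H(\cdot)$ by $H(r\,\cdot)/r$ and $C$ by $C/r$ only rescales the states of a play. We use this freedom below.

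**Lemma 1** *Let $k=2m$. A play of fixed steps with $M$ errors yields a $\gamma$-separable sequence on which update I makes $mM$ mistakes. A play of exact steps with $M$ errors yields, for every $C$, such sequences with at least $mM$ mistakes for update II and at least $M$ for update III.*

**Proof** Write $u=v-v'$ with $v,v'\in U$. Give $m$ *upper* labels the competitor $v$ and $m$ *lower* labels the competitor $v'$. The upper labels are always the relevant ones. Between steps of the play, upper labels hold $\theta$ and lower labels hold $-\theta$.

To simulate a step we present $x$ repeatedly. For updates I and II, group the trials into sweeps of length $m$. By monotonicity of $\nabla G$, a pair that the current sweep has not yet moved is a valid choice of $(r',s')$. One sweep of update I therefore performs a fixed step. Update II advances a pair at $\pm(\theta+sx)$ by $\min\{C,\tau-s\}$, so finitely many sweeps perform an exact step. If the step is an error, the whole first sweep consists of mistakes. For update III, concavity and symmetry show that advancing all pairs by $\min\{C/m,\tau-s\}$ maximizes $\Delta$. ■

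The next lemma provides the small part of an instance.

**Lemma 2** *Suppose that $H(p)\le H(\theta)$, $\langle u,p\rangle>0$ and $0\le\langle u,\theta\rangle\le\langle u,p\rangle/2$. Then some $f$ satisfies*
$$\langle u,f\rangle=\gamma,\qquad\langle w(\theta),f\rangle=0,\qquad\|f\|\le\frac{2\gamma(\|p\|+\|\theta\|)}{\langle u,p\rangle}.$$

**Proof** Both vectors $f_\pm=\gamma(p\pm\theta)/\langle u,p\pm\theta\rangle$ satisfy the first and third requirements. Convexity and evenness give $\langle w(\theta),\pm p-\theta\rangle\le0$. Hence $\langle w(\theta),f_-\rangle\le0\le\langle w(\theta),f_+\rangle$, and a convex combination of $f_-$ and $f_+$ works. ■

To choose the large part we need a potential. A *walk* in a subspace $Z\ne\{0\}$ is a sum $S=\sum_{t=1}^N\varepsilon_tz_t$. Here the $\varepsilon_t$ are independent fair signs, $z_t\in Z$ depends on the earlier signs and has norm at most one, and $N\ge0$ is a bounded stopping time. For $\beta>0$ and $z\in Z$ define
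$$\Psi(z)=\Psi_{Z,\beta}(z)=\sup_S\mathbb E\big[\|z+S\|-\beta N\big],\qquad W_Z(\beta)=\Psi(0),\qquad W=W_{\mathbb R^n}.$$
Comparison with a Euclidean norm gives $\mathbb E\|S\|=O_U(\sqrt{\mathbb EN})$, so $\Psi$ is finite and $\beta W(\beta)$ is bounded. The function $\Psi$ is even, convex and 1-Lipschitz. Conditioning on the first step gives
$$\Psi(z)=\max\Big\{\|z\|,\ \max_{v\in Z,\,\|v\|\le1}\tfrac12\big(\Psi(z+v)+\Psi(z-v)\big)-\beta\Big\}.\tag{3}$$
By convexity, the inner maximum is attained at a unit vector.

**Lemma 3** *(i) For all $\gamma$ and all three updates, $M_j^\star(\gamma)\le2kW(\gamma/8)/\gamma$. (ii) For all sufficiently small $\beta$, $W(\beta)\ge V/(8\beta)$.*

We prove this in Appendix A. The key point is that a potential of this kind can still be increased when the direction of motion must be orthogonal to both $u$ and $w$.

**Lemma 4** *Let $n\ge3$, $u\ne0$, $E=u^\perp$, $0<\beta\le1/2$ and $L(\beta)=W(8\beta)/18$. There is a 3-Lipschitz function $\Phi:E\to\mathbb R$ with the following property. For every $\xi\in E$ with $\|\xi\|<L(\beta)$ and every $w\in\mathbb R^n$, some $y\in E$ satisfies $\langle w,y\rangle=0$, $\frac12\le\|y\|\le7$, and*
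$$\Phi(\xi+\sigma y)-\Phi(\xi)\ge\begin{cases}\beta\sigma&\text{if }\sigma\ge1,\\-\beta&\text{if }0\le\sigma\le1.\end{cases}\tag{4}$$

**Proof** Choose a unit vector $o\in E$ and a norm-one functional $\ell$ on $E$ with $\ell(o)=1$. The space $Z=\ker\ell$ is nonzero because $n\ge3$. The projection $Q\xi=\xi-\ell(\xi)o$ onto $Z$ has norm at most two.

We first compare $W_Z$ with $W$. Take a unit vector $p$ with $\langle u,p\rangle=\|u\|_*$. Each $x$ in the unit ball decomposes as $z+ap+bo$, with $z\in Z$, $|a|\le1$, $|b|\le2$ and $\|z\|\le4$. Decomposing the increments of a walk $S$ gives a walk $S'$ in $Z$, with the same $N$, such that $\mathbb E\|S\|\le4\,\mathbb E\|S'\|+3\sqrt{\mathbb EN}$. Hence
$$W(8\beta)\le4W_Z(\beta)+\frac9{16\beta}.$$
Now stop a simple random walk along a unit vector of $Z$ at $\pm j$, where $j=\lfloor1/(2\beta)\rfloor$. Truncating the stopping time and passing to the limit gives $W_Z(\beta)\ge j-\beta j^2\ge1/(8\beta)$. Therefore $2L(\beta)\le W_Z(\beta)$.

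Set $\Phi(\xi)=\Psi_{Z,\beta}(Q\xi)+\ell(\xi)$. This function is convex and 3-Lipschitz, and $\Phi(\xi+\sigma o)=\Phi(\xi)+\sigma$. If $w$ vanishes on $E$, take $y=o$. Otherwise scale $w$ to have norm one on $E$, and take a unit vector $e\in E$ with $\langle w,e\rangle=1$.

If $|\langle w,o\rangle|\le1/6$, take $y=o-\langle w,o\rangle e$. The left side of Eq. (4) is at least $\sigma-3\sigma/6\ge\beta\sigma$.

Suppose that $|\langle w,o\rangle|>1/6$. Since $\|Q\xi\|<\Psi(0)\le\Psi(Q\xi)$, the second term of Eq. (3) attains the maximum at $Q\xi$, with some unit vector $v\in Z$. Put
$$y=v-\frac{\langle w,v\rangle}{\langle w,o\rangle}\,o .$$
Then $\|y\|\le7$, and $Qy=v$ gives $\|y\|\ge1/2$. Moreover,
$$\Phi(\xi+y)+\Phi(\xi-y)=2\Phi(\xi)+2\beta .$$
After changing the sign of $y$ if necessary, $\Phi(\xi+y)\ge\Phi(\xi)+\beta\ge\Phi(\xi-y)$. By convexity, these two inequalities imply the two cases of Eq. (4). ■

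## 3 Derived Lower Bounds

We now treat the updates in turn, assuming $n\ge3$. We write $h=\langle u,\theta\rangle$. By convexity, a step with $\langle w(\theta),x\rangle=0$ does not decrease $H$.

**Update I: escaping one scale at a time** Fixed steps must pass through every scale of $H$, and the level sets may have a different shape at each scale. We choose one competitor that handles all of them. Ball's theorem [1] implies that for unit vectors $e_j$ and positive numbers $\eta_j$ with $\sum_j\eta_j\le1$, some $u$ with $\|u\|_*\le1$ has $|\langle u,e_j\rangle|\ge\eta_j$ for every $j$.

**Lemma 5** *For all $\gamma$ below a threshold depending only on $U$, there is a play of at least $cV/\gamma^2$ fixed steps.*

**Proof** Rescale so that $C=1$. Put $\kappa=V/1152$. By Lemma 3 there is $\beta_0\le1/2$ such that $L(\beta)\ge\kappa/\beta$ for $\beta\le\beta_0$. Let $r_0=1$, $r_1=\max\{2,\kappa/(42\beta_0)\}$, and $r_{j+1}=2r_j$ for $j\ge1$. Define
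$$\beta_j=\frac{\kappa}{42r_{j+1}},\qquad T_j=\Big\lceil\frac{126r_{j+1}}{\beta_j}\Big\rceil,\qquad N_j=\frac{12000\,r_{j+1}^2}{\kappa}.$$
Then $252r_{j+1}\le T_j\le N_j/2$ and $1+T_0+\dots+T_j\le N_j$.

Let $J$ be the largest index with $r_J\le\kappa/(400000\gamma)$. Put $\eta_j=2\gamma N_j/r_j$ for $j<J$, and $\eta_J=1/2$. For small $\gamma$ we have $J\ge1$ and $\eta_0\le1/4$, while
$$\sum_{1\le j<J}\eta_j\le96000\,\gamma r_J/\kappa\le1/4.$$
Let $p_j$ minimize $H$ on the sphere of radius $r_j$. By Ball's theorem and the evenness of $H$, we can choose $u$ and the signs of the $p_j$ so that
$$\langle u,p_j\rangle\ge2\gamma N_j\quad(j<J),\qquad\langle u,p_J\rangle\ge r_J/2 .$$

The first instance is any unit vector with $\langle u,x\rangle=\gamma$. Every instance, including this one, will be orthogonal to the current $w(\theta)$. Stage $j$ begins when $\|\theta\|\ge r_j$ for the first time. From then on $H(\theta)\ge H(p_j)$, because $H$ is nondecreasing along rays and along the play.

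In stage $j<J$ we use $x=f+y/14$. The vector $f$ comes from Lemma 2 with $p=p_j$. The vector $y$ comes from Lemma 4 with $\beta=\beta_j$, where $\xi$ is the sum of the earlier vectors $y$ of this stage. We show by induction that these choices are available and that the stage takes at most $T_j$ steps.

During the first $T_j$ steps we have $h\le\gamma N_j$. Lemma 2 thus applies and gives $\|f\|\le2r_{j+1}/N_j\le r_{j+1}/T_j$, so $\|x\|<1$. If the stage is not over after $t\le T_j$ steps, then
$$\|\xi\|=14\,\Big\|\theta-\theta_{\rm start}-\sum f\Big\|<42r_{j+1}\le L(\beta_j),$$
so Lemma 4 still applies. Each step has increased $\Phi$ by at least $\beta_j$. Hence $\beta_jt\le3\|\xi\|<126r_{j+1}$, and so $t<T_j$.

In stage $J$ we use $x=f$ with $p=p_J$. Lemma 2 applies as long as the total number of steps is at most $r_J/(4\gamma)$. The quantity $r_J+\|\theta\|$ starts at no more than $3r_J$ and grows by a factor of at most $1+4\gamma/r_J$ per step. It is therefore at most $9r_J$ at the start of each step, and $\|f\|\le36\gamma<1$. The play lasts at least $r_J/(4\gamma)\ge cV/\gamma^2$ steps. ■

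**Update II: confining the dual vector** Exact steps have lengths that the learner controls through $F$. We first bring the play to one well-chosen scale, and then show that most steps there are short.

**Lemma 6** *For $\gamma\le2^{-15}$ there is a play of exact steps, with $\|u\|_*=1/2$, that has at least $c\,W(2^{17}\gamma)/\gamma$ errors. All its instances have norm at least $1/30$, and all its steps start in a bounded set that does not depend on $\gamma$.*

**Proof** The continuous function $r\mapsto\min_{\|\theta\|=r}H(\theta)/r$ tends to zero as $r\to0$, because $w(0)=0$. By Eq. (2), it takes the value $1/32$. Rescale so that this happens at $r=1$. Then some unit vector $p$ has $H(p)=1/32$, and $H(\theta)\ge\|\theta\|/32$ whenever $\|\theta\|\ge1$. Choose $u$ with $\|u\|_*=\langle u,p\rangle=1/2$.

Along an exact step, $h$ grows at rate $\gamma$ and $H$ grows at rate at most $\gamma$. Every point of the path therefore satisfies $H(\theta)\le h$, and hence
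$$\|\theta\|\le\max\{1,32h\}.\tag{5}$$

*The first phase* lasts while $H(\theta)<1/32$ and uses unit instances. Suppose that such a step starts with $h\le1/8$ and increases $h$ by $\delta=\gamma\tau$. Eq. (5) at both endpoints gives $\delta\le\gamma(8+32\delta)$, so $\delta\le16\gamma$. We maintain the invariant $h\le2H(\theta)+16\gamma$. It implies that $h\le1/16+32\gamma\le1/8$ throughout the phase, including at its end.

The first instance is any unit vector with $\langle u,x\rangle=\gamma$, and this establishes the invariant. At a later state, the previous instance $x^-$ satisfies $\langle w,x^-\rangle=\gamma$. The vector $f=\gamma(p-\theta)/\langle u,p-\theta\rangle$ has norm at most one. It satisfies $\langle w,f\rangle\le\gamma/12$, because $\langle w,p-\theta\rangle\le H(p)-H(\theta)\le1/32$. A convex combination $x$ of $x^-$ and $f$ thus has
$$\langle u,x\rangle=\gamma,\qquad\langle w,x\rangle=\gamma/2 .$$
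Since $n\ge3$, we can add a vector orthogonal to $u$ and $w$ to make $\|x\|=1$. The resulting step increases $H$ by at least half the increase in $h$, which preserves the invariant. It also changes $\langle w,x\rangle$ by $\gamma/2$. By uniform continuity of $w$ on the ball of radius four, the lengths of these steps are bounded below. As $h\le1/8$, the phase ends.

*The second phase* lasts while $h<1/4$. Put $\beta=2^{14}\gamma$ and $\lambda=L(\beta)/22$. We may assume $\lambda>0$. We use $x=f+y/14$, with $f$ from Lemma 2 and $y$ from Lemma 4 at the point
$$\xi=\sum_i\sigma_iy_i,\qquad\sigma_i=\lambda\tau_i/14,$$
where the sum is over the earlier steps of this phase. Every step is an error, and $H(\theta)\ge H(p)$ persists. By Eq. (5), $\|f\|\le36\gamma$, so $1/30\le\|x\|<1$. Lemma 4 remains applicable because
$$\|\xi\|=\lambda\Big\|\theta-\theta_{\rm start}-\sum_i\tau_if_i\Big\|\le\lambda\Big(8+4+36\gamma\sum_i\tau_i\Big)\le21\lambda .$$

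If the phase never ends, we are done. Otherwise let it have $M$ steps. For the following count, shorten the last step so that it ends at $h=1/4$. The bound on $\|\xi\|$ still holds, and $\sum_i\tau_i\ge1/(8\gamma)$. By Eq. (4), step $i$ increases $\Phi$ by at least $\beta(\sigma_i-2)$. Hence
$$\beta\Big(\frac{\lambda}{112\gamma}-2M\Big)\le3\|\xi\|\le63\lambda ,$$
which gives $M\ge\lambda/(400\gamma)$. ■

Lemmas 1, 3 and 6 give a characterization that needs no smallness assumption on $\gamma$. For $\gamma>2^{-15}$ its left side is zero, since $\|S\|\le N$ for every walk.

**Theorem 2** *For $n\ge3$ and every $\gamma>0$,*
$$c\,k\,\frac{W(2^{17}\gamma)}{\gamma}\ \le\ M^\star_{\mathrm{II}}(\gamma)\ \le\ 2k\,\frac{W(\gamma/8)}{\gamma}.$$
*The same bounds hold for update III without the factor $k$ on the left.*

Theorem 2 and Lemmas 1, 3(ii) and 5 prove the three displayed bounds of Theorem 1.

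**Update III: using many labels as a reservoir** Update III corrects identical labels together, so copying labels no longer multiplies the mistakes. Instead we place two labels between two large blocks and move them back and forth. Each round trip causes a mistake, but moves the scores of the blocks by only $O(\gamma/k)$. Appendix B gives the construction, which proves the last assertion of Theorem 1.

## 4 Special Cases

**The squared norm** Let $U$ be the Euclidean ball of radius $1/2$. The function $F(\omega)=\|\omega\|_2^2$ shows that $V=1/4$. Already with three features and two labels, no complexity function improves the order $1/\gamma^2$ for any of the updates. In particular, the relaxation method for linear inequalities, with the violated inequality chosen adversarially, needs $\Omega(1/\gamma^2)$ projections in three variables for every Bregman function in our class.

**The entropy** Let $U=\{\omega\ge0:\sum_j\omega_j\le1\}$, the probability simplex on $n+1$ features with one coordinate deleted. The instances correspond to $[0,1]^{n+1}$ modulo constant vectors. The relative entropy gives $V\le\log(n+1)$.

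For the reverse bound, let $S$ be $s/\sqrt T$ times a sum of $T$ independent uniform vectors in $\{\pm1\}^n$. The Hessian condition gives $\mathbb EG(S)\le s^2$, whereas $G(S)\ge\max_jS_j-\sup_UF$. Letting $T\to\infty$ and optimizing $s$ yields $V\ge\frac14(\mathbb E\max_jg_j)^2\ge c\log n$, where the $g_j$ are independent standard Gaussians.

Thus, for $n\ge3$ and small $\gamma$, the best bound for updates I and II is $\Theta(k\log n/\gamma^2)$, and the entropy attains it. Entropic update III has the same worst case.

**The plane** The assumption $n\ge3$ cannot be dropped for updates II and III.

**Theorem 3** *If $n=k=2$ and $U$ is the disc of radius $1/2$, then $M^\star_{\mathrm{II}}(\gamma)=M^\star_{\mathrm{III}}(\gamma)=O(1/\gamma)$.*

The complexity function, constructed in Appendix C, violates the Hessian condition by a factor of order $1/\gamma$.

## A Proof of Lemma 3

Let $g\ge\|\cdot\|$ be a finite convex function, let $\chi$ be a smooth even probability density with compact support, and let $u_0\in U$. The function
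$$G(\theta)=(g*\chi)(\theta)-(g*\chi)(0)+\langle u_0,\theta\rangle$$
is smooth and convex, with $G(0)=0$. By Jensen's inequality, $G(\theta)\ge\langle\omega,\theta\rangle-(g*\chi)(0)$ for all $\omega\in U$. Its conjugate is therefore a complexity function with $\sup_UF\le(g*\chi)(0)$. This bound tends to $g(0)$ as the support of $\chi$ shrinks.

For (i), take $g=\Psi_{\mathbb R^n,\gamma/8}$ and $C=1$. By convexity and Eq. (3), for $\|x\|\le1$,
$$G(\theta+x)-G(\theta)-\langle\nabla G(\theta),x\rangle\le G(\theta+x)+G(\theta-x)-2G(\theta)\le\gamma/4 .$$
Each update thus has $\Delta\ge\gamma/2$ on a mistake and $\Delta\ge0$ otherwise. By weak duality [13], the total increase on a separable sequence is at most $k\sup_UF$.

For (ii), put $g_\beta(\theta)=4\beta\,\Psi_{\mathbb R^n,\beta}(\theta/(4\beta))$. These functions are convex and 1-Lipschitz, they dominate the norm, and $g_\beta(0)=4\beta W(\beta)$ is bounded. By Eq. (3), for $\|x\|\le1$,
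$$g_\beta(\theta+4\beta x)+g_\beta(\theta-4\beta x)-2g_\beta(\theta)\le\tfrac12(4\beta)^2 .$$
Choose a sequence $\beta\to0$ along which $g_\beta(0)$ tends to its lower limit and $g_\beta$ converges locally uniformly to some $g$. After convolution with $\chi$, all derivatives converge locally uniformly as well. Hence $g*\chi$ satisfies the Hessian condition, and $V\le g(0)=\liminf_{\beta\to0}4\beta W(\beta)$. Since $V>0$, (ii) follows. ■

## B The Factor $k$ for Update III

Let $k=2m$. We may assume $m\ge100$, since otherwise the bound $cV/\gamma^2$ suffices. Take the play of Lemma 6 for the margin $\Gamma=16\gamma$. For small $\gamma$ it has at least $cV/\gamma^2$ errors. We simulate it with at least $\lfloor m/100\rfloor$ mistakes per error.

Since $\|u\|_*=1/2$, the set $U$ contains a segment $\{u_0+tu:0\le t\le2\}$. Split each of the upper and lower groups into four blocks $A,\{a\},\{b\},B$, with $|A|,|B|\ge m/3$. In this order, give the upper blocks the competitors with $t=2,\frac{11}6,\frac53,\frac32$, and the lower blocks those with $t=\frac12,\frac13,\frac16,0$. A *cut* declares an initial segment of these eight blocks relevant. On an instance $x$ of the play, every cut has margin at least $\Gamma/6\ge\gamma$. The *main cut*, between the groups, has margin at least $\gamma$ on $(\gamma/g)x$ for every $g\in[\gamma,\Gamma]$.

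By the optimality conditions, update III raises the lowest relevant scores to a common level and lowers the highest irrelevant scores to a common level. It spends the same total mass $\sum|\alpha_r|$ on each side, and stops when the margin reaches $\gamma$ or the mass reaches $C$. Repeating an example continues this process, so finitely many repetitions act as one update with $C=\infty$. We call this *enforcing* the cut. Enforcing the main cut on $(\gamma/\Gamma)x$ performs an exact step of the play, and we treat the steps that are not errors in this way.

Consider an error, from $\theta$ to $\theta+\tau x$. An upper label at $\theta+sx$ has an increasing score $\varphi_+(s)$. A lower label at $-\theta-sx$ has a decreasing score $\varphi_-(s)$. The difference $\varphi_+-\varphi_-$ is $0$ at $s=0$ and $\Gamma$ at $s=\tau$. The Hessian of $G$ is continuous and positive definite, $\theta$ lies in a fixed bounded set, and $\|x\|\ge1/30$. Hence $\tau=O(\gamma)$ uniformly, and for small $\gamma$ each of $|\varphi_\pm'|$ varies by a factor of at most two on $[0,\tau]$.

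One of the two scores changes by at least $8\gamma$ on this interval. Suppose it is $\varphi_+$; in the other case the same argument applies to the lower group. Let $q\le\varphi_+'\le2q$ on $[0,\tau]$, and let $\rho_0=\varphi_+(s_0)$ be the midpoint of the range of $\varphi_+$. Enforce the main cut on $(\gamma/g)x$ with $g=\varphi_+(s_0)-\varphi_-(s_0)\in[4\gamma,\Gamma]$. Now, on $x$, all upper labels have score $\rho_0$ and all lower labels have score at most $\rho_0-4\gamma$.

From here on we use the instance $x$ and cuts inside the upper group. Enforce the cut between $a$ and $b$, which makes $d=\rho_A-\rho_B$ equal to $\gamma$. Then repeat the following cycle $\lfloor m/100\rfloor$ times: enforce the cut below $A$, then the cut above $B$, then the cut between $a$ and $b$.

These operations preserve $\rho_A\ge\rho_a\ge\rho_b\ge\rho_B$. The score $\rho_A$ never falls and $\rho_B$ never rises. While $d<2\gamma$, all upper scores are within $2\gamma$ of $\rho_0$ and the lower group does not move. One enforcement cannot move both $A$ and $B$, since $d$ would then strictly increase and yet end at $\gamma$. If one of these blocks moves, the opposing mass comes from $a$ and $b$ alone. Their scores change by at most $2\gamma$, so this mass is at most $4\gamma/q$. The score of the block therefore changes by at most
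$$2q\cdot\frac{4\gamma/q}{m/3}=\frac{24\gamma}m .$$
By induction, $d\le1.72\gamma$ throughout all the cycles.

After the first cut of a cycle, $\rho_a,\rho_b\le\rho_A-\gamma$. After the second, $\rho_a,\rho_b\ge\rho_B+\gamma>\rho_A-\gamma$. The second cut has thus raised both labels, so they have equal scores. The third cut begins with a mistake.

Finally, enforce the main cut on $(\gamma/\Gamma)x$. Just before this, every label has a position $s\in[0,\tau]$. The positions have equal sums in the two groups, because $\sum_r\theta_r=0$. Moving every label to $s=\tau$ satisfies the optimality conditions, and the maximizer is unique by strict convexity. This completes the step of the play, and the proof of Theorem 1. ■

## C Proof of Theorem 3

For two labels, updates II and III coincide. We may assume $\gamma\le1$. Let $\mu$ vanish on $[0,1]$, rise linearly to $2$ at $1+\gamma$, and equal $2$ thereafter. Put
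$$H(\theta)=\int_0^{\|\theta\|}\mu(s)\,ds,\qquad G=H/2,\qquad C=4/\gamma .$$
The conjugate of $G$ is a complexity function, and $w(\theta)=\mu(\|\theta\|)\hat\theta$, where $\hat\theta=\theta/\|\theta\|$.

By changing signs of instances we may assume that the first label is always the relevant one. Some unit vector $u$ then has $\langle u,x\rangle\ge\gamma$ for all instances. As in Lemma 6, $H(\theta)\le h\le\|\theta\|$ along the path. This implies $h\le\|\theta\|\le4$, so $C$ never shortens a step. After the first update, $\|\theta\|>1$ and the angle $\nu$ between $\theta$ and $u$ is less than $\pi/2$. Consider
$$P=\frac{h}{\max\{\|\theta\|,1+\gamma\}},\qquad\text{which satisfies}\qquad 0\le1-P\le\frac{\nu^2}2+\gamma .$$
We claim that $P$ never decreases, and that each later mistake increases it by at least $c\gamma\nu$.

Measure angles from $x$, with $\theta$ at an angle $t\in[0,\pi)$ and $u$ at an angle $t_u\in(-\pi/2,\pi/2)$. Then $\nu=|t-t_u|$. An update to $\theta'$ decreases $t$ by some $\psi\ge0$, and ends with $\mu(\|\theta'\|)\langle x,\hat\theta'\rangle=\gamma$. On a mistake, $t\ge\pi/2>t-\psi$ and $\psi\ge\|\hat\theta'-\hat\theta\|\ge\gamma/2$. Also $\nu\ge\gamma$ on a mistake, since $\langle x,u-\hat\theta\rangle\ge\gamma$.

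Suppose first that $\|\theta'\|\ge1+\gamma$. Then $\langle x,\hat\theta'\rangle=\gamma/2<\langle x,u\rangle$, so $t-\psi>|t_u|$. The new angle to $u$ is thus $\nu-\psi\ge0$. Hence $P$ increases by at least $\cos(\nu-\psi)-\cos\nu\ge c\psi\nu$.

Otherwise $P$ increases by at least
$$\frac{\langle u,\theta'-\theta\rangle}{1+\gamma}\ge\frac12\|\hat\theta'-\hat\theta\|\cos t_u ,$$
where we used $\|\theta\|,\|\theta'\|\ge1$. If $\psi\ge\nu/2$, this is at least $c\gamma\nu$ because $\cos t_u\ge\gamma$. If $\psi<\nu/2$ and the trial is a mistake, then $0<t_u<\pi/2-\nu/2$. So $\cos t_u\ge\sin(\nu/2)$, and the increase is again at least $c\gamma\nu$. This proves the claim.

While $1-P\ge2\gamma$ we have $\nu\ge\sqrt{1-P}$, so each mistake reduces $\sqrt{1-P}$ by at least $c\gamma$. Once $1-P<2\gamma$, each mistake reduces $1-P$ by at least $c\gamma^2$. Each of the two periods contains $O(1/\gamma)$ mistakes. ■
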